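# Minimax Rates for Online Robust Mean Estimation under Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In online robust mean estimation, $n$ sensors reveal their readings round by round, an adversary controls an $\epsilon$-fraction of them, and the mean of each round must be estimated before the next round is seen. For Gaussian data, the optimal total error $O(\epsilon)$ was known only with independent coordinates and exponentially many sensors. We consider symmetric sub-Gaussian noise with arbitrary dependence across rounds, and a mean that lies in an arbitrary set of metric entropy $H$. We give an online estimator with error $O(\epsilon+\sqrt{H/n}+\sqrt{\epsilon H/n}\log H)$, independently of the dimension and of the number of rounds. The first two terms are necessary even offline, and the third is absorbed by them once $n\ge H\log^4H$. For an unconstrained mean in $\mathbb R^d$ we remove the third term. The online minimax rate for a Gaussian with unknown covariance $\Sigma$ is therefore $\|\Sigma\|^{1/2}(\epsilon+\sqrt{d/n})$, the rate of Tukey's median.

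## 1 Introduction

Estimating a mean from contaminated data is one of the oldest problems in robust statistics, and its offline theory is now precise. Tukey's median attains the minimax rate $\epsilon+\sqrt{d/n}$ for Gaussian data (Tukey, 1975; Chen et al., 2018). Later work has treated efficient algorithms (Diakonikolas et al., 2016; Lai et al., 2016), symmetric distributions without moments (Novikov et al., 2023), and means restricted to a general star-shaped set (Prasadan & Neykov, 2024). All these estimators inspect every coordinate of the data before estimating any coordinate of the mean.

Kane et al. (2024) introduced a model in which this is impossible. The same sensors report over $T$ rounds, and the estimate for each round is irrevocable. Running an offline estimator in every round can lose a factor $\sqrt T$, since the adversary may spend its whole influence on the newest coordinates each time. For Gaussians with identity covariance, Kane et al. obtain error $O(\epsilon\sqrt{\log(1/\epsilon)}\log T)$ efficiently, and error $O(\epsilon)$ from $2^d\,\mathrm{poly}(d,1/\epsilon)$ sensors. They ask whether an error independent of $T$ can be achieved by a statistically or computationally efficient method (their Question 4). They also ask for the optimal error when the covariance is unknown, even with unlimited samples (their Question 5).

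In this work, we study the broader statistical question of how many sensors are needed when the mean lies in a given set $\Theta$. Such constraints are natural over a long horizon, where the dimension exceeds the number of sensors but the signal is sparse, smooth, monotone or of low rank. We show that the answer is governed by the metric entropy $H$ of $\Theta$. For symmetric noise, $O(H/\epsilon^2+H\log^2H/\epsilon)$ sensors suffice for the optimal error $O(\epsilon)$ (Theorem 2). Without constraints, the optimal number $O(d/\epsilon^2)$ suffices, even if the covariance is unknown (Corollary 2). This answers Question 5 and the statistical part of Question 4. Our estimators take exponential time, and we do not address the computational part.

The estimator has two stages. The first is a filter whose output is accurate along any prescribed finite family of directions. It may discard a constant fraction of the honest sensors, but it does so symmetrically, which adds little bias. The second is a deterministic policy that converts accuracy along $e^{O(H)}$ directions into Euclidean accuracy, without looking ahead.

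## 2 Preliminaries and Notation

The coordinates of $\mathbb R^d$ are divided into $T$ nonempty blocks, one per round. For a vector $v$, we write $v_t$ for its $t$-th block. For an interval $I$ of rounds, $v_I$ is obtained by setting the blocks outside $I$ to zero. The norm $\|\cdot\|$ is Euclidean, $\|v\|_{\le t}=\|v_{[1,t]}\|$, and $\|v\|_{<t}=\|v\|_{\le t-1}$.

Let $x_1,\dots,x_n$ be independent copies of a random vector $X$ with mean $\mu$. An adversary sees them in full, including all future blocks, and replaces at most $\epsilon n$ of them. Call the resulting vectors $y_1,\dots,y_n$. In round $t$, the learner receives the $t$-th block of every $y_i$ and outputs $\hat\mu_t$. Its error is $\|\hat\mu-\mu\|$.

We assume that the noise is sub-Gaussian:
$$\mathbb E\,e^{\langle v,X-\mu\rangle}\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^d.$$
No independence between coordinates is assumed. In the *symmetric case*, $X-\mu$ and $\mu-X$ have the same law. This includes every $N(\mu,\Sigma)$ with $\Sigma\preceq\sigma^2I$. We set
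$$\bar\epsilon=\epsilon\ \text{ in the symmetric case},\qquad \bar\epsilon=\epsilon\sqrt{\log(1/\epsilon)}\ \text{ in the general case}.$$
In each case, error of order $\sigma\bar\epsilon$ is unavoidable offline (see, e.g., Prasadan & Neykov, 2024). The learner knows $\epsilon$, $\sigma$ and which case holds.

For $\Theta\subset\mathbb R^d$, let $H(r)$ be the logarithm of the smallest number of balls of radius $r$ that cover $\Theta$. The failure probability is $\tau\in(0,1)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 3 Related Work

**Online Robust Estimation.** The closest work is Kane et al. (2024). Their efficient algorithm runs a filter in the style of Diakonikolas et al. (2016) on the revealed coordinates and outputs the newest block of the filtered mean. They bound later revisions of this mean by the square root of the removed mass, and a recursion then costs a factor $\log T$. Section 4 keeps this outline but uses different tests. The main term of our revision bound has exponent $3/4$, so its dyadic sum converges, as in the lemma of Christ & Kiselev (2001). Roy et al. (2026) study a different online model, in which adversarial workers help estimate one fixed vector.

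**Entropy and Minimax Rates.** Yang & Barron (1999), following Le Cam and Birgé, show that global metric entropy determines the minimax rate for sufficiently rich classes. Prasadan & Neykov (2024) characterize the offline rate under contamination through local entropy, for both symmetric and general sub-Gaussian noise. Theorem 2 is an online counterpart of their upper bounds, in terms of global entropy.

**Short Transcripts and Decompositions of Measures.** Section 5 draws on three known ideas. The first is to charge queries to a shrinking set of candidates, as in the halving algorithm (Littlestone, 1988) and the median mechanism (Roth & Roughgarden, 2010). The second is that an adaptive procedure with few possible transcripts cannot overfit (Dwork et al., 2015). The third is to split a measure into concentrated pieces at a cost bounded by its entropy (Austin, 2018; Eldan, 2020). Here the splitting must be done online, from biased answers.

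## 4 Non-asymptotic Analysis of an Online Filter

In this section we estimate $\langle v,\mu\rangle$ for many directions $v$ at once. Until Corollary 1, we rescale so that $\sigma=1$.

A *dictionary* is a nonempty finite set $\mathcal U$ of unit vectors, with code lengths $\ell_u\le L$ satisfying $\sum_{u\in\mathcal U}e^{-\ell_u}\le\tau/10$. Define
$$\rho=\epsilon+\sqrt{L/n},\qquad R=\big\lceil\sqrt{20\log(1/\rho)}\big\rceil,\qquad \beta_u(k)=e^{-k^2/10}+\frac{20\ell_u}{nk^2}.$$
For integers $k\ge0$, let $h_k(s)=\mathrm{sign}(s)\min\{1,(|s|-k)_+\}$. These functions are odd and $1$-Lipschitz, and $\sum_{k\ge0}h_k(s)=s$.

The learner first adds an independent vector $G_i\sim N(0,I)$ to the readings of sensor $i$. From now on, $x_i$ and $y_i$ include this noise. Once the support of $u\in\mathcal U$ has been revealed, the learner computes the median of $\langle u,y_1\rangle,\dots,\langle u,y_n\rangle$ and rounds it to the nearest multiple $c_u$ of $\rho$. Put $\xi_u(x)=\langle u,x\rangle-c_u$, and let $k_0$ be a large universal constant.

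> **Algorithm 1 (Online filter).** Start with $S=[n]$. In round $t$:
>
> 1. For $u\in\mathcal U$ supported on $[1,t]$ and an integer $k\ge k_0$, let $D=\{i\in S:|\xi_u(y_i)|>k\}$. While some pair $(u,k)$ satisfies one of the following conditions, remove its set $D$ from $S$.
>    - *Tail step:* $|D|>2n\beta_u(k)$.
>    - *Slab step, in the symmetric case only:* $k<R$ and $\big|\sum_{i\in S}h_k(\xi_u(y_i))\big|>\rho nk^{-4}$.
> 2. Let $S_t$ be the remaining set and $M^t=|S_t|^{-1}\sum_{i\in S_t}y_i$. Output the block $m_t=M^t_t$.

A removal that satisfies both conditions counts as a tail step. A tail step removes mostly corrupted sensors. A slab step may remove mostly honest ones, so we need the clean sample to remain nearly symmetric on the regions that slab steps create.

Let $\Xi$ be the set of functions $x\mapsto\langle u,x\rangle-a$ with $u\in\mathcal U$, $a\in\rho\mathbb Z$ and $|a-\langle u,\mu\rangle|\le C_1\rho$, where $C_1$ is a universal constant. A region is *admissible* if it is an intersection of slabs $\{|\xi|\le l\}$, with $\xi\in\Xi$ and integer levels $k_0\le l<R$, that has at most $8l^4$ slabs of each level $l$. We write $\hat{\mathbb E}f=\frac1n\sum_if(x_i)$ for the average over the clean sample.

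**Lemma 1.** *Suppose $\rho\le c$. With probability at least $1-\tau$, the following hold for every action of the adversary and every $u\in\mathcal U$.*

*(a) $|c_u-\langle u,\mu\rangle|\le4$ and $|\hat{\mathbb E}\langle u,x-\mu\rangle|\le2\rho$.*

*(b) $\hat{\mathbb E}\,\mathbf 1\{|\xi_u|>k\}\le\beta_u(k)$ for all $k\ge k_0$.*

*In the symmetric case, moreover:*

*(c) $\xi_u\in\Xi$, and $|\hat{\mathbb E}\,h_k(\xi_u)|\le C\rho$ for all $k<k_0$.*

*(d) For every admissible $A$, all $\xi,\xi'\in\Xi$, all $k_0\le k<R$ and all $0\le k'<R$,*
$$\big|\hat{\mathbb E}\big[\mathbf 1_A\,\mathbf 1\{|\xi|>k\}\,h_{k'}(\xi')\big]\big|\le\tfrac12\rho k^{-4}.$$

Part (d) has no logarithmic loss because slabs of a high level, though numerous, affect very little probability mass. The next lemma bounds how much the filter revises its view of the past.

**Lemma 2.** *On the event of Lemma 1, there are integers $4\epsilon n\ge N_1\ge\dots\ge N_T\ge0$ such that the following hold whenever $t\le t'$ and $u\in\mathcal U$ is supported on $[1,t]$.*

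*(i) $|\langle u,M^t-\mu\rangle|\le C(\bar\epsilon+\rho)$.*

*(ii) If $N_t-N_{t'}\le\alpha n$ and $\alpha\le8\epsilon$, then in the symmetric case*
$$|\langle u,M^t-M^{t'}\rangle|\le C\rho^{1/4}\alpha^{3/4}+C\min\Big\{\sqrt{\alpha\ell_u/n},\ \ell_u/n\Big\}.$$
*In the general case, this holds with an additional term $C\alpha R$.*

*Furthermore, $N_t=N_{t'}$ implies $M^t=M^{t'}$.*

For $b\ge2$, call a unit vector $v$ *$b$-covered* if there are numbers $a_t\ge0$ with $\sum_ta_t\le L$ such that, for every interval $I$ with $v_I\ne0$,
$$\frac{v_I}{2\|v_I\|}\in\mathrm{conv}\Big\{\pm u:\ u\in\mathcal U\text{ is supported on }I,\ \ \ell_u\le b+\sum_{t\in I}a_t\Big\}.$$
Thus $b$ is the part of the code length that does not add up over disjoint intervals.

**Theorem 1.** *Suppose $\rho\le c$. With probability at least $1-\tau$, the output $m$ of Algorithm 1 satisfies, for every $b$-covered $v$,*
$$|\langle v,m-\mu\rangle|\le C\Big(\bar\epsilon+\sqrt{L/n}+\sqrt{\epsilon b/n}\,\log b\Big).$$

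For sparse directions, almost all of the code length is additive. This gives the following consequences.

**Corollary 1.** *Suppose $\mu$ has at most $s$ nonzero coordinates, where $1\le s\le d$ is known. Put $b=\log(10T^2/\tau)$ and $L=s\log(5ed/s)+b$. If $\epsilon\le c$ and $n\ge CL$, there is an online estimator such that, with probability at least $1-\tau$,*
$$\|\hat\mu-\mu\|\le C\sigma\Big(\bar\epsilon+\sqrt{L/n}+\sqrt{\epsilon b/n}\,\log b\Big).$$

**Corollary 2.** *Let $X\sim N(\mu,\Sigma)$, with no prior information on $\mu$ or $\Sigma$. If $\epsilon\le c$ and $n\ge Cd$, there is an online estimator such that, with probability at least $1-\frac1{10}e^{-\sqrt d}$,*
$$\|\hat\mu-\mu\|\le C\|\Sigma\|_{\mathrm{op}}^{1/2}\big(\epsilon+\sqrt{d/n}\big).$$

Corollary 2 matches the offline lower bound of Chen et al. (2018). In this problem, committing to each block on arrival costs only a constant factor in both error and sample size.

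## 5 Policy of Querying the Filtered Mean

We now turn to a general constraint. Suppose first that $\Theta$ is finite, with $|\Theta|\le e^H$ and $H\ge1$.

Offline, it suffices that $m$ is accurate along the differences of pairs of candidates. An online learner, however, changes its preferred candidate over time, and the adversary can steer these changes using its knowledge of future noise. A union bound over trajectories that switch $H$ times among $e^H$ candidates would cost $H^2$. We instead access $m$ through a decision tree of total size $e^{O(H)}$.

Fix a target accuracy $\delta>0$ and rescale so that $\delta^2=H$. The policy maintains a closed convex *cell* $K$ containing $m$, initially $\mathbb R^d$. The surviving candidates are
$$\Theta(K)=\{\theta\in\Theta:\mathrm{dist}(\theta,K)^2\le H\}.$$
It also stores a vector $z^{t-1}$ from the previous round, with $z^0=0$. In round $t$, a candidate $\theta$ and a point $w$ receive the score
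$$\Lambda^t_\theta(w)=-\|w-\theta\|^2+\kappa\|w-\hat\mu\|_{<t}^2-\kappa\|w-z^{t-1}\|_{<t}^2,\tag{1}$$
where $\kappa>0$ is a small constant fixed below. The last two terms together are affine in $w$. They favor the candidates for which the past outputs were poor. For $\theta\in\Theta(K)$, define
$$w_\theta=\arg\max_{w\in K}\Lambda^t_\theta(w),\qquad\Phi=\log\sum_{\theta\in\Theta(K)}e^{\Lambda_\theta^t(w_\theta)},\qquad q(\theta)=e^{\Lambda^t_\theta(w_\theta)-\Phi}.\tag{2}$$

A *query* in round $t$ consists of a unit vector $v$ supported on $[1,t]$ and a threshold $\gamma\in\mathbb R$. Put
$$Q_-=\mathbb E_q\,e^{-(\langle v,w_\theta\rangle-\gamma)_+^2},\qquad Q_+=\mathbb E_q\,e^{-(\gamma-\langle v,w_\theta\rangle)_+^2},\qquad\eta=e^{-3H}/10.$$
The query is *informative* if $Q_-^{16}+Q_+^{16}\le1-\eta$.

> **Algorithm 2 (Query policy).** In round $t$:
>
> 1. While an informative query exists, choose one by a fixed rule that does not look at $m$. If $\langle v,m\rangle\le\gamma$, intersect $K$ with $\{\langle v,\cdot\rangle\le\gamma\}$. Otherwise, intersect it with $\{\langle v,\cdot\rangle\ge\gamma\}$. If $\Theta(K)$ is now empty, abort and output zero in all remaining rounds. If not, recompute (2).
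> 2. Set $z^t=\mathbb E_q\,w_\theta$ and output $\hat\mu_t=z^t_t$.

The loop ends only when the candidates are concentrated in every revealed direction.

**Lemma 3.** *There is a universal constant $C_0$ with the following property. Let $q$ be any distribution on finitely many points $w_\theta$, all of mass at least $10\eta$. If no query supported on $[1,t]$ is informative, then for every $a$ supported on $[1,t]$,*
$$\log\mathbb E_q\,e^{\langle a,\,w_\theta-\mathbb E_qw_\theta\rangle}\le C_0\|a\|^2.$$

We fix $\kappa$ by $5\kappa=1/(4C_0+1)$. The guarantee of the policy is deterministic.

**Lemma 4.** *There are a set $\mathcal V$ of at most $21e^{100H}$ unit vectors and a set $\mathcal T$ of at most $10e^{99H}$ rounds, both independent of $m$, with the following properties. Algorithm 2 makes queries only in rounds of $\mathcal T$. Moreover, for every $\theta^*\in\Theta$ and $m\in\mathbb R^d$,*
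$$|\langle v,m-\theta^*\rangle|\le\delta\ \text{ for all }v\in\mathcal V\quad\Longrightarrow\quad\|\hat\mu-\theta^*\|\le C\delta.$$

Combining the two algorithms gives our main result.

**Theorem 2.** *Let $\Theta\subset\mathbb R^d$ be any bounded set, let $r>0$, and put $L=2+H(r)+\log(1/\tau)$. If $\epsilon\le c$ and $n\ge CL$, there is an online estimator such that, for every $\mu\in\Theta$, with probability at least $1-\tau$,*
$$\|\hat\mu-\mu\|\le Cr+C\sigma\Big(\bar\epsilon+\sqrt{L/n}+\sqrt{\epsilon L/n}\,\log L\Big).$$

The last term is at most $\epsilon+(L/n)\log^2L$. It can therefore be dropped if $n\ge L\log^4L$, and it can also be dropped if $\epsilon\le1/\log^2L$. We do not know whether it is needed in the remaining range. In the symmetric case, the choice $r=\sigma\epsilon$ gives error $O(\sigma\epsilon)$ from $O(L/\epsilon^2+L\log^2L/\epsilon)$ sensors.

The other terms balance at the solution of $nr^2=\sigma^2H(r)$. For classes satisfying the richness condition of Yang & Barron (1999), this is the offline minimax rate even without contamination. For such classes, and outside the range above, the online and offline rates agree as soon as $\Theta$ contains a segment of length $\sigma\bar\epsilon$, which forces the contamination term.

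Finally, global entropy cannot be replaced by the local entropy that characterizes the offline problem. Let $\Theta$ be the line of constant sequences, with one coordinate per round, noise $N(0,\sigma^2I)$ and $\epsilon=0$. By round $t$ the learner has only $nt$ observations of the common value. Taking increasingly diffuse priors shows that its worst-case squared risk is at least $\sigma^2\sum_{t\le T}1/(nt)$, whereas the offline risk is $\sigma^2/n$.

## References

- T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.
- M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.
- M. Christ, A. Kiselev. Maximal functions associated to filtrations. *J. Funct. Anal.*, 2001.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
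- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
- D. Kane, I. Diakonikolas, H. Xiao, S. Liu. Online robust mean estimation. *SODA*, 2024. arXiv:2310.15932.
- K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- G. Novikov, D. Steurer, S. Tiegel. Robust mean estimation without moments for symmetric distributions. *NeurIPS*, 2023.
- A. Prasadan, M. Neykov. Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv preprint, 2024.
- A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. *STOC*, 2010.
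- N. Roy et al. Tight convergence rates for online distributed linear estimation with adversarial measurements. arXiv:2604.06282, 2026.
- J. Tukey. Mathematics and the picturing of data. *Proc. ICM*, 1975.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A Proofs of the Results in Section 4

We first choose $C_1$, then take $k_0$ large, and finally take the upper bound on $\rho$ small. In particular, $C_1\rho\le1$, $R>k_0$, and $\rho R^{10}$ is as small as we wish. The definitions give $n\rho^2\ge L\ge\ell_u$, $|\mathcal U|\le e^L$, $e^{-L}\le\tau/10$, and
$$\sum_{k\ge R}\beta_u(k)\le C\rho^2.\tag{3}$$

Let $\zeta=X+G-\mu$ be the smoothed noise. We use three facts about unit vectors $u,u'$.

First, $\mathbb Ee^{\lambda\langle u,\zeta\rangle}\le e^{\lambda^2}$, so $\mathbb P(|\langle u,\zeta\rangle|>s)\le2e^{-s^2/4}$.

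Second, $|\langle u,X-\mu\rangle|\le2$ with probability at least $3/4$. Hence $\langle u,\zeta\rangle$ has density at least $c$ on $[-1,1]$.

Third, for every Borel set $J\subset\mathbb R$ of Lebesgue measure $|J|$,
$$\mathbb P\big(\langle u',\zeta\rangle\in J,\ |\langle u,\zeta\rangle|>s\big)\le6|J|e^{-s}.\tag{4}$$
To see this, write $\zeta=\zeta'+\nu u'$ with $\nu=\langle u',G\rangle$, which is standard normal and independent of $\zeta'$. Bound the indicator of the second event by $e^{|\langle u,\zeta'\rangle|+|\nu|-s}$. Given $\zeta'$, the first event restricts $\nu$ to a translate of $J$, and the normal density times $e^{|\nu|}$ is at most $1$. Finally, $\mathbb Ee^{|\langle u,\zeta'\rangle|}\le2e<6$.

### Proof of Lemma 1

**(a)** We have $\mathbb P(|\langle u,\zeta\rangle|>3)<1/4$. By Hoeffding's inequality, the clean fraction of such points is at most $1/4+\rho$, except with probability $e^{-\ell_u}$. After corruption the fraction is still below $1/2$, which gives the bound on $c_u$. The bound on the mean fails with probability at most $2e^{-n\rho^2}\le2e^{-\ell_u}$.

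**(b)** Let $Y$ count the indices with $|\langle u,x_i-\mu\rangle|>k-4$. By (a), it suffices to show that $Y\le n\beta_u(k)$. For $k\ge k_0$, each index is counted with probability at most $e^{-k^2/5}$. Hence $\mathbb Ee^{k^2Y/10}\le\exp(ne^{-k^2/10})$. By Markov's inequality, except with probability $e^{-\ell_u-k}$,
$$Y\le\frac{10}{k^2}\big(ne^{-k^2/10}+\ell_u\big)+\frac{10}k.$$
If $Y\ge1$, the last term is at most $Y/2$, so $Y\le n\beta_u(k)$. The case $Y=0$ is trivial. The failure probabilities sum over $k$ to at most $e^{-\ell_u}$.

**(c)** By symmetry and the density bound, each of the events $\pm\langle u,\zeta\rangle\ge(C_1-1)\rho$ has probability at most $1/2-3\rho$ if $C_1$ is large. Except with probability $2e^{-\ell_u}$, both corrupted empirical frequencies are then below $1/2$, so $\xi_u\in\Xi$.

For $\xi\in\Xi$, we have $|\mathbb Eh_k(\xi)|\le C_1\rho$, because $h_k$ is odd and Lipschitz. Apply Hoeffding's inequality to the at most $k_0(2C_1+1)$ pairs $(k,\xi)$ belonging to $u$. For $C$ large, the second claim fails with probability at most $e^{-\ell_u}$.

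**(d)** Write $g=\mathbf 1\{|\xi|>k\}h_{k'}(\xi')$.

*The expectation.* Define $A^0$ and $g^0$ by replacing each center by its true value $\langle u,\mu\rangle$. Then $\mathbf 1_{A^0}g^0$ is odd about $\mu$ and has mean zero.

Recentering changes the indicator of a slab of level $l$ only when its projection of $\zeta$ lies within $C_1\rho$ of $\pm l$. By (4), this event has probability at most $C\rho e^{-l}$, and its intersection with $\{g^0\ne0\}$ has probability at most $C\rho e^{-k}$. Using also that $h_{k'}$ is Lipschitz, we get $\mathbb E|g-g^0|\le C\rho e^{-k}$. Therefore
$$|\mathbb E\,\mathbf 1_Ag|\le C\rho e^{-k}+C\rho\sum_l l^4e^{-\max\{k,l\}}\le C\rho k^5e^{-k}.$$

*The deviation.* Let $A_l$ be the intersection of the slabs of $A$ of level at most $l$, and let $k^*=\max\{k,k'\}$. Then $\mathbf 1_Ag=\sum_{l=k^*}^{R-1}f_l$, where
$$f_{k^*}=\mathbf 1_{A_{k^*}}g,\qquad f_l=(\mathbf 1_{A_l}-\mathbf 1_{A_{l-1}})g\quad(l>k^*).$$
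Each $f_l$ is bounded by $1$ in absolute value. It is nonzero with probability at most $16l^4e^{-(l-1)^2/4}\le e^{-4l}$.

The function $f_l$ is determined by $k,k'\le l$, by $\xi$ and $\xi'$, and by at most $8l^5$ slabs. It therefore ranges over a fixed family of size at most
$$(l+1)^2(|\Xi|+1)^{8l^5+2}\le\exp(C_2l^5n\rho^2),$$
where $C_2$ does not depend on $k_0$. Put $x=(C_2+2)l^5n\rho^2$. Bernstein's inequality gives, except with probability $2e^{-x}$ for each function,
$$|\hat{\mathbb E}f_l-\mathbb Ef_l|\le\sqrt{2e^{-4l}x/n}+2x/n\le C\rho e^{-l}+C\rho^2l^5.$$
The total failure probability over all functions and levels is at most $e^{-L}$. Summing over $l$ and adding the expectation,
$$|\hat{\mathbb E}\,\mathbf 1_Ag|\le C\rho\,(k^5e^{-k}+\rho R^6)\le\tfrac12\rho k^{-4}.$$

The failure probabilities in (a)–(d) add up to at most $7\sum_ue^{-\ell_u}+e^{-L}<\tau$. ∎

### Proof of Lemma 2

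**The counter.** By Lemma 1(b), fewer than half of the sensors removed in a tail step are uncorrupted. Let $B$ consist of the corrupted sensors and all sensors ever removed in tail steps. Then $|B|\le2\epsilon n$.

At any moment, let $A$ be the intersection of the slabs $\{|\xi_u|\le k\}$ of all slab steps so far, and let $S^*=\{i:x_i\in A\}$. For $i\notin B$ we have $y_i=x_i$, and $i\in S$ if and only if $i\in S^*$. Define
$$N=|S\cap B|+|S^*\cap B|.$$
This integer never increases and starts at most at $4\epsilon n$. Let $N_t$ be its value at the end of round $t$.

**One step.** Consider a step that removes $D$ from $S$ and decreases $N$ by $\Delta$. We claim that $\Delta>0$, and that for all $u'\in\mathcal U$ and $k'<R$,
$$\Big|\sum_{i\in D}h_{k'}(\xi_{u'}(y_i))\Big|\le2\Delta,\qquad|D|\le\frac{\Delta}{25\rho}.\tag{5}$$
For a tail step this is immediate, since $|D|=\Delta$.

For a slab step $(u,k)$, assume inductively that $A$ is admissible before the step. Let $D^*$ be the set removed from $S^*$. The sets $D$ and $D^*$ agree outside $B$, and $\Delta=|D\cap B|+|D^*\cap B|$. By Lemma 1(c) and (d),
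$$\Big|\sum_{i\in D}h_{k'}(\xi_{u'}(y_i))\Big|\le\Delta+\Big|\sum_{i\in D^*}h_{k'}(\xi_{u'}(x_i))\Big|\le\Delta+\tfrac12\rho nk^{-4}.$$
For $(u',k')=(u,k)$, the left side is the statistic that triggered the step, so it exceeds $\rho nk^{-4}$. Thus
$$\Delta>\tfrac12\rho nk^{-4}.\tag{6}$$
This proves the first part of (5). Since $N$ starts at most at $4\rho n$, it also shows that at most $8k^4$ slab steps have level $k$. Hence $A$ remains admissible.

Finally, Lemma 1(b) and (6) give
$$|D|\le\Delta+n\beta_u(k)\le\Delta+\frac{nk^{-4}}{100}\le\frac\Delta{25\rho},$$
which completes the proof of (5).

It follows that $|S_t|\ge n/2$ for all $t$. Since every step decreases $N$, the equality $N_t=N_{t'}$ implies $S_t=S_{t'}$.

**Part (i).** In the symmetric case, expand $\frac1n\sum_{i\in S_t}\xi_u(y_i)$ using $s=\sum_kh_k(s)$. We bound the absolute value of the $k$-th term as follows.

- For $k<k_0$, the average over all sensors is at most $C\rho+2\epsilon$ by Lemma 1(c). By (5), the removed sensors contribute at most $8\epsilon$.
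- For $k_0\le k<R$, the term is at most $\rho k^{-4}$, because no slab step applies.
- For $k\ge R$, it is at most $2\beta_u(k)$, because no tail step applies.

With (3), this gives $|\langle u,M^t\rangle-c_u|\le C\rho$. Part (i) follows since $\xi_u\in\Xi$.

In the general case, $S_t$ contains $[n]\setminus B$, so
$$\sum_{i\in S_t}\langle u,y_i-\mu\rangle=\sum_{i\le n}\langle u,x_i-\mu\rangle-\sum_{i\in B}\langle u,x_i-\mu\rangle+\sum_{i\in S_t\cap B}\langle u,y_i-\mu\rangle.$$
The first sum on the right is at most $2\rho n$ in absolute value. For the other two, use
$$|\langle u,x-\mu\rangle|\le R+4+\sum_{k\ge R}\mathbf 1\{|\xi_u(x)|>k\}.$$
By Lemma 1(b), the absence of tail steps and (3), each is at most $C(\epsilon R+\rho^2)n$ in absolute value. Since $\rho\ge\epsilon$, we have $\epsilon R\le C\bar\epsilon$, which proves (i).

**Part (ii).** Let $D=S_t\setminus S_{t'}$ and $E_k=\frac1n\sum_{i\in D}h_k(\xi_u(y_i))$. Then
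$$\frac{|S_{t'}|}n\,\langle u,M^t-M^{t'}\rangle=\sum_{k\ge0}E_k+\frac{|D|}n\big(c_u-\langle u,M^t\rangle\big).$$
The last term is at most $C\alpha$ in absolute value. Indeed, its two factors are bounded by $\alpha/\rho$ and $C\rho$ in the symmetric case, and by $\alpha$ and $C$ in the general case. Note also that $\alpha\le C\rho^{1/4}\alpha^{3/4}$.

*Levels $k<R$.* By (5), $|E_k|\le2\alpha$. In the general case these levels contribute at most $2\alpha R$. In the symmetric case, no slab step applies to either $S_t$ or $S_{t'}$, so also $|E_k|\le2\rho k^{-4}$ for $k\ge k_0$. Hence
$$\sum_{k<R}|E_k|\le2k_0\alpha+2\sum_{k\ge1}\min\{\alpha,\rho k^{-4}\}\le C\rho^{1/4}\alpha^{3/4}.$$

*Levels $k\ge R$.* Since $D\subset S_t$, we have $|E_k|\le2\beta_u(k)$. If a slab step occurred in rounds $t+1,\dots,t'$, then (6) gives $\alpha\ge\rho R^{-4}/2\ge\rho^2$. By (3), these levels then contribute at most $C\alpha$. Otherwise $|D|\le\alpha n$, and they contribute at most
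$$\sum_{k\ge R}\min\{\alpha,2e^{-k^2/10}\}+\sum_{k\ge1}\min\Big\{\alpha,\frac{40\ell_u}{nk^2}\Big\}\le C\rho^{1/2}\alpha^{3/4}+C\min\Big\{\sqrt{\frac{\alpha\ell_u}n},\frac{\ell_u}n\Big\}.$$
For the first sum we used $\min\{x,y\}\le x^{3/4}y^{1/4}$. ∎

### Proof of Theorem 1

Work on the event of Lemma 1. The covering condition for $I=[1,T]$ and Lemma 2(i) give $|\langle v,M^T-\mu\rangle|\le C(\bar\epsilon+\rho)$. It remains to bound $\langle v,m-M^T\rangle$.

If $4\epsilon n<1$, then all $N_t$ vanish and $m=M^T$. Otherwise, choose $J$ with $4\epsilon n<2^J\le8\epsilon n$. For $0\le j\le J$, partition the rounds according to the value of $\lfloor N_t/2^j\rfloor$. The classes are intervals, and each partition refines the next.

Let $\pi_j(t)$ be the last round in the class of $t$. Then $M^{\pi_0(t)}=M^t$ and $\pi_J(t)=T$. Both $\pi_j$ and $\pi_{j+1}$ are constant on each class $I$ of the $j$-th partition. Telescoping gives
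$$\langle v,m-M^T\rangle=\sum_{j<J}\ \sum_{I}\big\langle v_I,\ M^{\pi_j(I)}-M^{\pi_{j+1}(I)}\big\rangle.$$

Put $\alpha_j=2^{j+1}/n\le8\epsilon$. The $j$-th partition has at most $16\epsilon/\alpha_j$ classes, and $N$ decreases by less than $\alpha_jn$ between rounds $\pi_j(I)$ and $\pi_{j+1}(I)$. Write $a_I=\sum_{t\in I}a_t$. In the symmetric case, the covering condition and Lemma 2(ii) bound the term of $I$ by
$$C\|v_I\|\Big(\rho^{1/4}\alpha_j^{3/4}+\sqrt{\alpha_ja_I/n}+\min\big\{\sqrt{\alpha_jb/n},\,b/n\big\}\Big).$$
Now $\sum_I\|v_I\|^2=1$ and $\sum_Ia_I\le L$. By the Cauchy–Schwarz inequality, the $j$-th partition contributes at most
$$C\Big(\epsilon^{1/2}\rho^{1/4}\alpha_j^{1/4}+\rho\,\alpha_j^{1/2}+\sqrt{\epsilon b/n}\,\min\big\{1,\sqrt{b/2^j}\big\}\Big).$$
The first two terms are geometric in $j$ and sum to at most $C\rho$. The third sums to at most $C\sqrt{\epsilon b/n}\log b$.

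In the general case, the extra term of Lemma 2(ii) adds at most $\sum_jCR\sqrt{\epsilon\alpha_j}\le C\epsilon R\le C\bar\epsilon$. ∎

### Proof of Corollary 1

Let $d_I$ be the number of coordinates in the interval $I$. For every $I$ and every nonempty set $P$ of at most $s$ of its coordinates, include in $\mathcal U$ a $1/2$-net of the unit sphere of $\mathbb R^P$ with at most $5^{|P|}$ elements. Give these elements the length
$$b+|P|\log(5d/s)+sd_I/d,$$
keeping the smallest length if a vector occurs more than once. All lengths are at most $L$, and
$$\sum_ue^{-\ell_u}\le\sum_Ie^{-b}e^{-sd_I/d}(1+s/d)^{d_I}\le T^2e^{-b}=\tau/10.$$

The convex hull of a $1/2$-net contains the ball of radius $1/2$. Hence every $s$-sparse unit vector $v$ is $b$-covered, with $a_t=|\mathrm{supp}\,v_t|\log(5d/s)+sd_{\{t\}}/d$. Let $E$ be $\sigma$ times the bound of Theorem 1. With probability at least $1-\tau$, the restriction of $m-\mu$ to any $s$ coordinates has norm at most $E$.

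Output each coordinate of $m$ if its absolute value exceeds $E/\sqrt s$, and zero otherwise. Fewer than $s$ coordinates outside the support of $\mu$ are kept, so their error has norm at most $E$. On the support, the error has norm at most $2E$. ∎

### Proof of Corollary 2

Let $\sigma_t^2$ be the operator norm of the covariance of the first $t$ blocks. It is nondecreasing in $t$.

For each direction in a $1/2$-net of the unit sphere on these blocks, compute the interquartile range of the projected raw readings. By Hoeffding's inequality and a union bound over at most $T5^d$ directions, all these ranges are within constant factors of the corresponding standard deviations, except with probability $e^{-d}/20$. Taking the running maximum, rescaling and rounding, we obtain online a nondecreasing sequence $\hat\sigma_t\in[\sigma_t,C\sigma_t]$ whose values are zero or powers of two.

While $\hat\sigma_t=0$, output coordinatewise medians, which are exact. Whenever $\hat\sigma_t$ changes, restart Algorithm 1 on the remaining rounds with scale $\hat\sigma_t$. Use the dictionary of Corollary 1 with $s=d$ and $\tau=ce^{-\sqrt d}/T$, restricted to those rounds, and output $m$. Since $T\le d$, we have $L\le Cd$ and $b\log^2b\le Cd$.

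There are only $O(T)$ possible pairs of a starting round $t$ and a scale $\hat\sigma$. For each pair, apply Theorem 1 to the deterministic interval from $t$ to the last round $t'$ with $\sigma_{t'}\le\hat\sigma$. This interval contains the actual phase, and the algorithm uses no direction extending beyond the current round.

By a union bound, every phase has error at most $C\hat\sigma(\epsilon+\sqrt{d/n})$, except with probability $e^{-\sqrt d}/20$. The scales of the phases are distinct powers of two, so their sum is at most $C\sigma_T$. ∎

## B Proofs of the Results in Section 5

### Proof of Lemma 3

Fix a unit vector $v$ supported on $[1,t]$. Translate the points so that $0$ is a median of $\langle v,w_\theta\rangle$, and let $p(x)=q(\langle v,w_\theta\rangle\ge x)$.

For the query with threshold $\gamma$, we have $Q_-\le1-0.6\,p(\gamma+1)$. If $p(\gamma+1)>0$, then $\eta\le p(\gamma+1)/10$. Since the query is not informative,
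$$Q_+^{16}>1-\eta-Q_-\ge p(\gamma+1)/2.$$
In all cases, therefore,
$$p(\gamma+1)\le2Q_+^{16}.\tag{7}$$

We show that $p(x)\le e^{-x^2/16}$ for $x\ge3$. At $\gamma=2$, we have $Q_+\le(1+e^{-4})/2<0.51$. Then (7) gives $p(3)<e^{-9}$, which proves the claim for $3\le x\le12$.

For $x>12$, take $\gamma=x-1$ and use induction on $\lceil x\rceil$. Then
$$Q_+\le p(\gamma/2)+e^{-\gamma^2/4}\le2e^{-\gamma^2/64},$$
and (7) gives $p(x)\le2^{17}e^{-(x-1)^2/4}\le e^{-x^2/16}$.

The same argument applies to $-v$. Thus $\langle v,w_\theta\rangle$ has sub-Gaussian tails about its median, with universal constants. The bound on its centered moment generating function follows (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). ∎

### Proof of Lemma 4

**The effect of a query.** The score (1) equals $-\|w-\theta\|^2$ plus an affine function of $w$. Since $w_\theta$ maximizes it over the convex set $K$,
$$\Lambda^t_\theta(w)\le\Lambda^t_\theta(w_\theta)-\|w-w_\theta\|^2\qquad\text{for all }w\in K.\tag{8}$$
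The set $\Theta(K)$ can only shrink. Hence the two answers to a query multiply $e^\Phi$ by at most $Q_-$ and $Q_+$, respectively.

Let $\Gamma\ge0$ be the total decrease of $\Phi$ caused by the queries so far. Write $K_t,\Phi_t,q_t,w^t_\theta,\Gamma_t$ for the values at the end of round $t$, with $K_0=\mathbb R^d$ and $\Gamma_0=0$. Define
$$g_t=(z^t-z^{t-1})_{[1,t-1]},\qquad\Psi_t=\Phi_t+2\kappa\|g_t\|^2,\qquad\Psi_0=H.$$

A *configuration in $K$* is a distribution $p$ on $\Theta(K)$ together with points $w'_\theta\in K$. Its mean is $\bar w=\mathbb E_pw'_\theta$, and its value in round $t$ is
$$F_t=\mathbb E_p\big[\Lambda^t_\theta(w'_\theta)-\log p(\theta)\big].$$
The configuration in (2) has value $\Phi$.

**The invariant.** We show by induction that, for every input $m$ and as long as the policy has not aborted,
$$\Psi_t\le H-\Gamma_t/2,\qquad F_{t+1}\le\Psi_t-4\kappa\|\bar w-z^t\|_{\le t}^2\quad\text{for all configurations in }K_t.\tag{9}$$
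Here (1) also defines the score for round $T+1$. For $t=0$, (9) holds because $\Lambda^1_\theta\le0$ and $|\Theta|\le e^H$. Assume that it holds for some $t<T$.

*Step 1: the loop of round $t+1$.* Let $K\subset K_t$ be a cell in this round, let $\theta\in\Theta(K)$, and let $w$ be the projection of $\theta$ onto $K$. Apply (9) to the point mass at $(\theta,w)$. This gives
$$\kappa\|w-\hat\mu\|_{\le t}^2+3\kappa\|w-z^t\|_{\le t}^2\le\Psi_t+\|w-\theta\|^2\le2H.\tag{10}$$
Consequently,
$$\Lambda^{t+1}_\theta(w_\theta)\ge\Lambda^{t+1}_\theta(w)\ge-H-2H/3\ge-2H.$$
By (9), the round starts with $\Phi\le\Psi_t$. Throughout the round, therefore,
$$-2H\le\Phi\le\Psi_t-(\Gamma-\Gamma_t)\le H-\Gamma/2.\tag{11}$$
It follows that $\Gamma\le6H$, and that $q(\theta)\ge e^{-3H}=10\eta$ for every surviving candidate. Each informative query increases $\Gamma$ by at least $\eta/16$, so the loop terminates.

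*Step 2: the first half of (9).* Applying (9) to the final configuration of round $t+1$ gives $\Phi_{t+1}\le\Psi_t-4\kappa\|g_{t+1}\|^2$. By (11), we also have $\Phi_{t+1}\le\Psi_t-(\Gamma_{t+1}-\Gamma_t)$. Averaging these inequalities,
$$\Psi_{t+1}\le\Psi_t-(\Gamma_{t+1}-\Gamma_t)/2\le H-\Gamma_{t+1}/2.$$

*Step 3: the second half of (9).* Write $s=t+1$ and take any configuration in $K_s$. By (8),
$$F_s\le\Phi_s-\mathrm{KL}(p\,\|\,q_s)-\mathbb E_p\|w'_\theta-w^s_\theta\|^2.$$
Step 1 shows that Lemma 3 applies to $q_s$. Use the variational inequality $\mathrm{KL}(p\|q)\ge\mathbb E_pf-\log\mathbb E_qe^f$ with $f=\langle a,w^s_\theta-z^s\rangle$, and optimize over $a$ supported on $[1,s]$. This gives
$$\mathrm{KL}(p\,\|\,q_s)\ge\frac{\|\mathbb E_pw^s_\theta-z^s\|_{\le s}^2}{4C_0}.$$
By Jensen's inequality, the triangle inequality and $x^2/(4C_0)+y^2\ge(x+y)^2/(4C_0+1)$, we obtain
$$F_s\le\Phi_s-5\kappa\|\bar w-z^s\|_{\le s}^2.$$

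Since $\hat\mu_s=z^s_s$, the terms of block $s$ cancel in (1). Thus
$$\Lambda^{s+1}_\theta(w)-\Lambda^s_\theta(w)=\kappa\|g_s\|^2+2\kappa\langle g_s,w-z^s\rangle.$$
Taking expectations and using $2xy\le x^2+y^2$,
$$F_{s+1}\le F_s+2\kappa\|g_s\|^2+\kappa\|\bar w-z^s\|_{\le s}^2\le\Psi_s-4\kappa\|\bar w-z^s\|_{\le s}^2.$$
This completes the induction.

**The size of the tree.** The state of the policy depends on $m$ only through the answers to its queries. Its possible runs thus form a binary tree, which is finite by Step 1.

Give each node the mass $e^{-16\Gamma}$, and give aborted nodes mass zero. The root has mass $1$. At every query node, the children have total mass at most $Q_-^{16}+Q_+^{16}\le1-\eta$ times that of the parent. Since $\Gamma\le6H$ at such a node, at least $\eta e^{-96H}$ mass is lost there. The total loss is at most $1$, so there are at most $10e^{99H}$ query nodes.

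Let $\mathcal T$ be the set of rounds of these nodes. For each cell $K$ in the tree, including those of aborted nodes, and each $\theta\in\Theta\setminus K$, include in $\mathcal V$ the unit vector pointing from $\theta$ to its projection onto $K$. Then
$$|\mathcal V|\le(20e^{99H}+1)e^H\le21e^{100H}.$$

**The error.** Suppose $|\langle v,m-\theta^*\rangle|\le\sqrt H$ for all $v\in\mathcal V$. Let $K$ be a cell of the run with $\theta^*\notin K$, and let $v\in\mathcal V$ be the corresponding direction. Since $K$ is convex and contains $m$,
$$\mathrm{dist}(\theta^*,K)\le\langle v,m-\theta^*\rangle\le\sqrt H.$$
Thus $\theta^*$ always survives, and the policy never aborts. Inequality (10) follows from (9) for $t=T$ as well. With $\theta=\theta^*$ and $K=K_T$, it gives
$$\|\hat\mu-\theta^*\|\le\big(1+\sqrt{2/\kappa}\big)\sqrt H=C\delta.$$
∎

### Proof of Theorem 2

Rescale so that $\sigma=1$. Let $\Theta_0$ be the set of centers of a minimal cover of $\Theta$ at radius $r$, and let $H=\max\{1,H(r)\}$. Put $L'=C'L$, with $C'$ large enough that
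$$21e^{100H}(10e^{99H}+1)^2\,e^{-L'}\le\tau/10.$$
Let $E$ be the bound of Theorem 1 with both $L$ and $b$ replaced by $L'$. Apply Lemma 4 to $\Theta_0$ with $\delta=r+E$, obtaining $\mathcal V$ and $\mathcal T$. These sets do not depend on the data. If $\mathcal V$ is empty, Lemma 4 proves the theorem with the input $m=0$, so assume that it is not.

Merge consecutive rounds into groups that end at the rounds of $\mathcal T\cup\{T\}$. Let $\mathcal U$ consist of the normalized nonzero restrictions of the vectors of $\mathcal V$ to intervals of groups, each with code length $L'$. By the choice of $L'$, this is a dictionary for the problem in which each group is one round. Every $v\in\mathcal V$ is $L'$-covered, with all $a_t=0$.

Run Algorithm 1 on the groups, and run Algorithm 2 on the original rounds with the filter's output $m$ as its input. The combination is online. Indeed, Algorithm 2 queries $m$ only in rounds $t\in\mathcal T$, and by then Algorithm 1 has output all of $m_{[1,t]}$.

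Choose $\theta^*\in\Theta_0$ with $\|\theta^*-\mu\|\le r$. By Theorem 1, with probability at least $1-\tau$,
$$|\langle v,m-\theta^*\rangle|\le E+r=\delta\qquad\text{for all }v\in\mathcal V.$$
Lemma 4 then gives $\|\hat\mu-\mu\|\le C\delta+r\le C(r+E)$, which is the stated bound. ∎
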